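# A Double-Logarithmic Limit on the Dwell-Time in Finite-Precision Boundary Control of Reaction-Diffusion PDEs with Analytic Time-dependent Reactivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the Robin boundary input of a reaction-diffusion PDE can be held constant when the reactivity satisfies $|\lambda^{(n)}(t)|\le D^{n+1}n!$ and is measured online. The diffusion operator is assumed to have $N\ge1$ eigenvalues below $D$ and none equal to $D$. With exact data, exponential stabilization is possible at every sampling period. With worst-case sensing and actuation errors of relative size $\delta\to0$, the largest sampling period is asymptotic to $H/N$, where $H=\frac{2}{\pi D}\ln\ln\frac1\delta$. No causal controller, whatever its event-trigger, keeps all trajectories bounded with a minimal dwell-time above $H/\lceil N/2\rceil+O(1)$, even if every derivative of $\lambda$ is measured. This bound always has the right order, and it is asymptotically attained if $N\le3$ or if the reactivity has a known lower bound above the $N$-th eigenvalue.

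## I. Introduction

An event-triggered controller holds its input constant until a rule driven by the measurements calls for a new value [2]. Its basic guarantee is a *minimal dwell-time*, that is, a uniform lower bound on the time between updates. Design papers prove that some positive dwell-time exists. To judge how much room they leave, one needs the largest dwell-time that any controller can offer.

For reaction-diffusion PDEs with time-independent coefficients, dwell-times are obtained by small-gain arguments in [3] and by dynamic triggers in [4]. Self-triggered and performance-barrier designs appear in [5] and [6]. The authors of [7] treat time-invariant systems with bounded control operators. They obtain a dwell-time when the unstable part is finite-dimensional, and they exhibit a system and a feedback for which no trigger combines a uniform dwell-time with bounded trajectories.

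Time-dependent reactivity is handled by a time-varying backstepping kernel in [8] and by event-triggered gain scheduling in [9]. Rathnayake and Diagne [1] combine the time-varying kernel with a dynamic trigger. They assume $|\lambda^{(n)}(t)|\le D^{n+1}n!$ and a large Robin coefficient, and their gain at time $t$ is a series in all the derivatives of $\lambda$ at $t$. For a fixed tuning parameter, the dwell-time guaranteed by their argument, which is that of [4, Theorem 1], is exponentially small in the ratio of $D$ to the diffusivity. Yet their assumption makes the future of $\lambda$ a function of the data that the controller already uses. This suggests that far longer dwell-times are possible, and that the real constraint is the accuracy of those data.

Related constraints are known for finite-dimensional plants. Uncertainty limits the sampling period [10], unreliable actuation limits the instability that can be overcome [11], event times carry information [12], and preview of a varying parameter can be exploited for control [13]. On the analytic side, Trefethen [14] shows that continuation over a distance $x$ along a strip of half-width one multiplies the number of correct digits by a factor of order $e^{-\pi x/2}$. That rate is the source of the constant $2/(\pi D)$ below. We know of no earlier result that converts it into a limit on sampled-data or event-triggered stabilization.

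In this paper, the state, the derivatives of $\lambda$, and the input are all subject to errors of relative size $\delta$, and one causal controller must serve the whole class of reactivities. Suppose that $N\ge1$ eigenvalues of the diffusion operator lie below $D$ and none equals $D$. We prove that the best sampling period $\tau_p$ and the best dwell-time $\tau_e$ satisfy
$$
\tau_p\sim\frac{2\ln\ln(1/\delta)}{\pi DN},\qquad \tau_p\le\tau_e\le\frac{2\ln\ln(1/\delta)}{\pi D\lceil N/2\rceil}+O(1)\qquad(\delta\to0).
$$
The last bound is asymptotically exact if $N\le3$, and for every $N$ if the reactivity has a known lower bound above the $N$-th eigenvalue. Thus the dwell-time of [1] can be made arbitrarily long, for any nonnegative Robin coefficient, but the number of correct digits must grow exponentially with it.

Section II describes the plant and the admissible controllers. Section III proves the upper bound on the dwell-time, and Section IV constructs the controllers. Examples are given in Section V and conclusions in Section VI.

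*Notation:* We write $\mathbb R_+=[0,\infty)$, $\mathbb N=\{0,1,\dots\}$, and $u[t]=u(\cdot,t)$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A *constant* depends only on the parameters $\varepsilon,q,D,\underline\lambda$ introduced below. The letters $C,c$ denote positive constants that may change from line to line.

## II. Boundary Control with Finite Precision

The plant is
$$
\begin{aligned}
u_t(x,t)&=\varepsilon u_{xx}(x,t)+\lambda(t)u(x,t),\\
u_x(0,t)&=0,\\
u_x(1,t)+qu(1,t)&=(1+\Delta(t))U(t),
\end{aligned}\tag{1}
$$
with $u[0]\in L^2(0,1)$, $\varepsilon>0$, and $q\ge0$. Here $U$ is the commanded input and $\Delta$ is a measurable actuator error.

For $n\ge1$, let $\omega_n\in[(n-1)\pi,(n-\frac12)\pi)$ solve $\omega\tan\omega=q$. Under the homogeneous boundary conditions, $-\varepsilon\partial_x^2$ has the eigenvalues $\mu_n=\varepsilon\omega_n^2$ and an orthonormal basis of eigenfunctions $\varphi_n$ proportional to $\cos\omega_nx$.

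*Assumption 1:* For known $D>0$ and $\underline\lambda\in[-D,D)$, the reactivity belongs to the set $\mathcal A$ of smooth functions satisfying
$$
|\lambda^{(n)}(t)|\le D^{n+1}n!,\qquad \lambda(t)\ge\underline\lambda\qquad(t\ge0,\ n\in\mathbb N).\tag{2}
$$

*Assumption 2:* There is an integer $N\ge1$ with $\mu_N<D<\mu_{N+1}$.

*Remark 1:* The choice $\underline\lambda=-D$ gives exactly the class of [1]. Assumption 2 excludes only the values $D=\mu_n$ and the case $D<\mu_1$, in which $U=0$ stabilizes the plant. The condition $q>(D+\varepsilon)/2\varepsilon$ of [1] is allowed but not required.

### A. Well-posedness

Let $b_n=\varepsilon\varphi_n(1)$, so that $0<|b_n|\le\sqrt2\,\varepsilon$. The coefficients $a_n=\langle u,\varphi_n\rangle$ obey
$$
\dot a_n=(\lambda(t)-\mu_n)a_n+b_n(1+\Delta(t))U(t).\tag{3}
$$
Since $\sum(1+\mu_n)^{-2}<\infty$, these equations define a unique $u\in C^0(\mathbb R_+;L^2(0,1))$ for every locally bounded measurable input. This is our notion of solution.

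### B. Admissible controllers

At time $t$ the controller receives $y(t)=(\hat u[t],\hat\lambda_0(t),\hat\lambda_1(t),\dots)$. The errors are arbitrary subject to
$$
\|\hat u[t]-u[t]\|\le\delta\|u[t]\|,\quad |\hat\lambda_n(t)-\lambda^{(n)}(t)|\le\delta D^{n+1}n!,\quad |\Delta(t)|\le\delta .\tag{4}
$$
Throughout, $0<\delta\le1/e$ and
$$
\alpha=\frac{\pi D}{2},\qquad L=\ln\frac1\delta,\qquad H=\frac{\ln L}{\alpha}.\tag{5}
$$

*Definition 1:* An input has *dwell-time* $\tau$ if, extended by zero to $t<0$, it is a right-continuous step function whose jumps are at least $\tau$ apart.

1. A *controller with dwell-time* $\tau$ is any map from signals $y$ to such inputs for which $U|_{[0,t]}$ depends only on $y|_{[0,t]}$. It has *sampling period* $\tau$ if all jumps lie in $\tau\mathbb N$.
2. A *trajectory* consists of $\lambda\in\mathcal A$ and signals $u,y,\Delta,U$ satisfying (3) and (4), where $U$ is the controller's response to $y$.
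3. The controller is *stabilizing* if there are $M,\varrho>0$ such that $\|u[t]\|\le Me^{-\varrho t}\|u[0]\|$ along every trajectory.

We denote by $\tau_e(\delta)$ and $\tau_p(\delta)$ the suprema of the dwell-times and of the sampling periods of stabilizing controllers.

*Remark 2:* Controllers may be nonlinear, have unlimited memory, and monitor $y$ continuously. The gain of [1] at time $t$ is a function of the numbers $\lambda^{(n)}(t)$, so $y$ contains a measurement of everything that design uses.

## III. An Upper Bound on the Dwell-Time

We place a bump in the reactivity at a time when the controller is about to apply a large input. The bump stays below the error level until it is too late to compensate for it, and this forces a still larger input afterwards. Comparing plants that a controller cannot yet distinguish is a standard device, used for instance in [10]. Here the comparison must be repeated infinitely often within one analytic function, and the controller is free to move its event times.

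Fix a controller with dwell-time $\tau$. We treat two cases together:

- In the general case, $k=\lceil N/2\rceil$ and $m=2k-1$.
- In the periodic case, the controller has sampling period $\tau$, and $k=m=N$.

Let $\lambda_*$ be the midpoint of $(\max\{\mu_N,\underline\lambda\},D)$, and put $p_n=\lambda_*-\mu_n$. Since $m\le N$, we have $\alpha>p_1>\dots>p_m>0$. For an exponential sum, write
$$
F(t)=\sum_{n=1}^mc_ne^{-p_nt},\qquad |F|_a=\sum_{n=1}^m|c_n|e^{-p_na}.
$$
By translation and the equivalence of norms in finite dimension, for $a\in\mathbb R$ and $t\ge0$,
$$
\begin{gathered}
c|F|_a\le\int_a^{a+1}|F|\le\int_a^\infty|F|\le C|F|_a,\\
e^{-p_1t}|F|_a\le|F|_{a+t}\le e^{-p_mt}|F|_a .
\end{gathered}\tag{6}
$$
We say that $f$ *alternates* on an interval $W$ if there are $\xi_1<\dots<\xi_m$ in $W$ with $(-1)^{m-i}f(\xi_i)<0$ for all $i$. In particular, the last of these values is negative.

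*Lemma 1:* Let $f$ be a step function with finitely many jumps that does not alternate on a bounded interval $W$. Then there is an $F$ with $(-1)^{m-n}c_n>0$ for all $n$ and $Ff\ge0$ on $W$.

*Proof:* By Descartes' rule for exponential sums [15, Part V], the number of real zeros of $F\not\equiv0$, counted with multiplicity, is at most the number of sign changes of $c_1,\dots,c_m$. Given $m-1$ distinct points, choose $F\not\equiv0$ vanishing there. These zeros are then simple, there are no others, and the coefficients alternate strictly. We take $c_m>0$, so that $F>0$ to the right of its zeros.

It remains to place the zeros. Group the nonzero values of $f$ on $W$ into maximal consecutive blocks of one sign. There are at most $m$ blocks if the last one is positive, and at most $m-1$ if it is negative. Put one zero between each pair of consecutive blocks, one to the right of $W$ if the last block is negative, and the rest to the left of $W$. ∎

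Let $\Omega=\{z\in\mathbb C:|\operatorname{Im}z|<1/D\}$.

*Lemma 2:* There is a holomorphic function $\Psi$ on $\Omega$, real on $\mathbb R$, such that, with $x=\operatorname{Re}z$,
$$
|\Psi(z)|+|\Psi'(z)|\le
\begin{cases}
e^{-\alpha|x|}&\text{for all }x,\\
\delta e^{-\alpha|x|}&\text{for }x\le-H-1/\alpha,
\end{cases}\tag{7}
$$
and
$$
(-1)^{m-n}\int_{\mathbb R}\Psi(t)e^{-p_nt}\,dt\ge c\qquad(1\le n\le m).\tag{8}
$$

*Proof:* The function $w=e^{\alpha z}$ has positive real part on $\Omega$. Using the principal branch, let
$$
\Phi(z)=\Big(1+\frac1{Lw}\Big)^{-L}\frac{w^2}{(1+w)^3}.
$$
We have $|1+\zeta|\ge\max\{1,|\zeta|\}$ whenever $\operatorname{Re}\zeta>0$. Hence the first factor has modulus at most $\min\{1,|Lw|^L\}$, which is at most $e^{-L}=\delta$ for $x\le-H-1/\alpha$. The second factor has modulus at most $\min\{|w|^2,|w|^{-1}\}$. Moreover,
$$
\Big|\frac{\Phi'}{\Phi}\Big|=\alpha\Big|\frac{L}{1+Lw}+2-\frac{3w}{1+w}\Big|\le\alpha\big(|w|^{-1}+5\big).
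$$
So $\Phi/(1+6\alpha)$ satisfies (7).

On the real line, $\Phi\ge e^{-1/w}w^2(1+w)^{-3}$. The integrals $\int\Phi(t)e^{-p_nt}dt$, which converge because $p_n<\alpha$, therefore have a positive lower bound independent of $L$. Solve the Vandermonde system $\sum_{i=0}^{m-1}d_ie^{-ip_n}=(-1)^{m-n}$, $1\le n\le m$. A small positive constant multiple of $\sum_id_i\Phi(z-i)$ satisfies both (7) and (8). ∎

Let $B\ge1$ and $\kappa>0$ be chosen below, and suppose that
$$
\tau\ge2B+1,\qquad k\tau-B\ge H+1+\frac1\alpha+\frac1D.\tag{9}
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A *scenario* is an empty, finite, or infinite real sequence $(r_i)$ with $r_{i+1}\ge r_i+1$. The number $r_i$ is the time after which the $i$-th bump is disclosed. Define
$$
\begin{gathered}
\psi_i(z)=\kappa\Psi(z-r_i-k\tau+B),\qquad g=1+\sum_i\psi_i,\\
g_t=1+\sum_i\chi(t-r_i)\psi_i,\qquad h(t)=g_t(t).
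\end{gathered}
$$
For each $t$, $g_t$ is a holomorphic function of $z$. Write $\Lambda[f]=\lambda_*-f'/f$. The *run* of the scenario is the interconnection of the controller with
$$
\begin{gathered}
\dot v_n=p_nv_n+b_nh(t)U(t)\quad(n\ge1),\qquad v=\sum_nv_n\varphi_n,\qquad v[0]=\varphi_1,\\
\hat u[t]=v[t]/h(t),\qquad \hat\lambda_n(t)=\Lambda[g_t]^{(n)}(t).
\end{gathered}\tag{10}
$$

*Lemma 3:* There is a constant $\kappa>0$, independent of $B$, with the following properties under (9). Every scenario has a unique run, and $\frac12\le g,h\le\frac32$ on $\mathbb R$. The run is a trajectory with
$$
\lambda=\Lambda[g],\qquad u=v/g,\qquad 1+\Delta=h/g.\tag{11}
$$
If two scenarios have the same terms below $r$, their runs have the same $U$ and $v$ on $[0,r]$.

*Proof:* The $r_i$ are at least one unit apart. Hence (7) gives $|f-1|+|f'|\le C\kappa$ on $\Omega$ for $f=g$ and for $f=g_t$. For small $\kappa$ it follows that $|f-1|\le\frac12$ and
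$$
|f'/f|\le\min\{D-\lambda_*,\lambda_*-\underline\lambda\}.
$$
Thus $|\Lambda[g]|\le D$ on $\Omega$ and $\Lambda[g]\ge\underline\lambda$ on $\mathbb R$. Cauchy's estimates give $\Lambda[g]\in\mathcal A$.

Only terms with $r_i>t-1$ contribute to $g-g_t$. By (9), the second bound in (7) applies to these terms on the disc $|z-t|<1/D$. On that disc,
$$
|g-g_t|+|g'-g_t'|\le C\kappa\delta.\tag{12}
$$
For small $\kappa$, this gives $|h/g-1|\le\delta$ and $|g/h-1|\le\delta$ at $t$, and $|\Lambda[g]-\Lambda[g_t]|\le\delta D$ on the disc. Since $\hat u=(g/h)u$, Cauchy's estimates now give (4). Differentiating $v_n/g$ gives (3).

The run is constructed one event at a time, starting from the response to $y(0)$. Hold the current input forever, feed the resulting $y$ to the controller, and accept its output up to and including its next jump. This is consistent because $y|_{[0,t]}$ depends on the input only through $U|_{[0,t)}$.

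Finally, $y|_{[0,t]}$ depends on the scenario only through the terms below $t$. Consider two runs that share these terms and whose inputs agree before $t$. Their inputs agree at $t$, and, being right-continuous step functions, slightly beyond $t$. This proves uniqueness and the last assertion. ∎

Suppose from now on that $v$ is bounded in every run, with a bound that may depend on the run. At a jump time $t$,
$$
|v_1(t+1)-e^{p_1}v_1(t)|\ge\tfrac12|b_1U(t)|,
$$
so $U$ is bounded too. Since $e^{-p_nt}v_n(t)\to0$ for $n\le m$,
$$
e^{-p_nt}v_n(t)=-b_n\int_t^\infty e^{-p_n\xi}h(\xi)U(\xi)\,d\xi\qquad(t\ge0,\ n\le m).\tag{13}
$$
In particular $U\not\equiv0$. For a run, let $R=\sup|U|$, and let $T$ be the first time at which $|U(T)|\ge R/2$. The input jumps at $T$, and the jump has the sign of $U(T)$.

*Lemma 4:* There is a constant $B\ge1$ for which the following holds under (9) and the boundedness supposition. Take a finite scenario, and suppose that appending $r=T-(k-1)\tau$ gives a scenario. Mark the quantities of the new run by bars. Then
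$$
\bar R\ge8R,\qquad \bar T\ge T+1.\tag{14}
$$
Moreover, if $r\ge0$, then
$$
\|v[r]\|\ge ce^{-Dk\tau}R.\tag{15}
$$

*Proof:* The constants in this proof do not depend on $B$. We assume $U(T)>0$. Otherwise the same calculation applies to $-U$ and $-\bar U$. Let $f=\bar U-U$ and $W=(r,T+\tau)$. By Lemma 3, $f=0$ on $(-\infty,r]$.

*Step 1: $f$ does not alternate on $W$.* If it did, then since $f(r)=0$, it would have $m$ jumps in $W$ of alternating signs, the last one negative.

In the periodic case, $W$ contains only $m-1$ multiples of $\tau$, so this is impossible. In the general case with $k=1$, both inputs jump at $r=T$, and hence neither jumps in $W$.

In the general case with $k\ge2$, each input has at most $k-1$ jumps in $(r,T]$. In $(T,T+\tau)$, the input $U$ has none and $\bar U$ has at most one. So $f$ has $m=2k-1$ jumps only if all these jumps occur, at distinct times. The next-to-last jump of $f$ is then at $T$ and equals $-(U(T)-U(T^-))<0$. Alternation requires it to be positive, a contradiction.

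*Step 2: the basic inequality.* Take $F$ from Lemma 1. The new bump is $\psi=\kappa\Psi(\cdot-s)$, where $s=T+\tau-B$, and $\bar h-h=\chi(\cdot-r)\psi$. Both runs start from $\varphi_1$, so (13) gives $\int F(\bar h\bar U-hU)=0$. Equivalently,
$$
\int_W\bar hFf+\int_{\mathbb R}F\psi\,\chi(\cdot-r)U=-\int_{T+\tau}^\infty\bar hFf.\tag{16}
$$
By (6), the right side is at most $Ce^{-p_mB}(R+\bar R)|F|_s$.

By (8) and the signs of the $c_n$, we have $\int F\psi\ge c|F|_s$. Since $\tau\ge2B+1$, the function $\chi(\cdot-r)U$ equals $U(T)$ on $(s-B,s+B)$. Elsewhere it differs from $U(T)$ by at most $2R$. Also, (6) and (7) give
$$
|F(t)\psi(t)|\le\kappa e^{-(\alpha-p_1)|t-s|}|F|_s.
$$
The second integral in (16) is therefore at least $(c-Ce^{-(\alpha-p_1)B})R|F|_s$. For large $B$, we obtain
$$
\int_W|F||f|+R|F|_s\le Ce^{-p_mB}(R+\bar R)|F|_s.\tag{17}
$$

*Step 3: proof of (14).* For large $B$, (17) implies $\bar R\ge8R$. Let $a\in(r,T+1]$ be a jump time of $\bar U$. Then $a\le s$ and $[a,a+1)\subset W$, and $|f|\ge|\bar U(a)|-R$ on this interval. By (6), $\int_a^{a+1}|F|\ge c|F|_s$. Hence (17) gives, for large $B$,
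$$
|\bar U(a)|\le R+Ce^{-p_mB}\bar R<\bar R/2.
$$
Up to time $r$ we also have $|\bar U|\le R<\bar R/2$. Thus $\bar T>T+1$.

*Step 4: proof of (15).* On $W$, the input $U$ has at most $k\le m$ constant pieces, and the last one is positive. So $U$ does not alternate, and Lemma 1 gives a new $F$ with $FU\ge0$ on $W$. By (13) and (6),
$$
\begin{aligned}
C|F|_r\|v[r]\|\ge\int_r^\infty FhU&\ge\frac R4\int_T^{T+1}|F|-\frac{3R}2\int_{T+\tau}^\infty|F|\\
&\ge(c-Ce^{-p_m\tau})R|F|_T .
\end{aligned}
$$
Since $\tau\ge2B$ and $|F|_T\ge e^{-Dk\tau}|F|_r$, (15) follows for large $B$. ∎

*Theorem 1:* Under Assumptions 1 and 2, there is a constant $C_0$ with the following property. A controller has a trajectory with $\sup_t\|u[t]\|=\infty$ if either

1. it has dwell-time $\tau$ with $\lceil N/2\rceil\tau\ge H+C_0$, or
2. it has sampling period $\tau$ with $N\tau\ge H+C_0$.

*Proof:* Take $C_0=N(2B+1)+1+1/\alpha+1/D$, so that (9) holds. Suppose that all trajectories are bounded. By Lemma 3, so are all runs.

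Start from the empty scenario and apply Lemma 4 repeatedly. By (14), each appended term exceeds the previous one by at least $1$, so the process yields an infinite scenario $(r_i)$. Its run agrees on $[0,r_i]$ with the run of $(r_1,\dots,r_{i-1})$. Let $R_0>0$ be the value of $R$ for the empty scenario. By (14) and (15),
$$
\|v[r_i]\|\ge ce^{-Dk\tau}8^{i-1}R_0
$$
for all large $i$. This run is unbounded, a contradiction. ∎

## IV. Boundary Control with Long Dwell-Times

The controllers have two parts: a forecast of the reactivity, and a rule that would cancel the first $N$ modes if the forecast were exact. The forecast rests on the following adaptation of the strip estimate in [14] to the class (2), whose members need not be bounded in the strip. It is proved in Appendix A.

*Lemma 5:* Let $\lambda,\tilde\lambda\in\mathcal A$ and $t_0\ge1$. If $|\lambda-\tilde\lambda|\le2\delta D$ on $[t_0-1,t_0]$, then
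$$
|\lambda(t_0+t)-\tilde\lambda(t_0+t)|\le C\exp(-cLe^{-\alpha t})\qquad(t\ge0).
$$

For a measurable $\ell:\mathbb R_+\to[\underline\lambda,D]$, define
$$
G(t)=e^{-\int_0^t\ell},\qquad M_n(U)=\int_0^\infty e^{\mu_nt}G(t)U(t)\,dt.
$$
Note that $e^{-Dt}\le G(t)\le e^{Dt}$.

*Definition 2:* Let $1\le j\le N$. A *steering rule on* $X\subseteq\mathbb R^j$ *with preview* $P$ assigns to each $x\in X$ and each $\ell$ an input $U$ with dwell-time $\tau$ such that

1. $M_n(U)=x_n$ for $1\le n\le j$;
2. $U=0$ outside $[0,(K-1)\tau)$, and $|U|\le e^{K\tau}|x|$;
3. $U|_{[0,t]}$ depends only on $x$ and $\ell|_{[0,t+P]}$.

A *local rule in* $\mathbb R^j$ is a steering rule on a ball $|x-\xi|\le e^{-K\tau}$ whose center is independent of $\ell$ and satisfies $e^{-K\tau}\le\xi_n\le e^{K\tau}$.

When we say that a rule exists, we mean that it exists for all $\tau$ above a constant, with a constant integer $K$. Increasing $K$ preserves these properties.

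*Lemma 6:* There is a steering rule on $\mathbb R^j$ with preview $j\tau$ whose jumps lie in $\tau\mathbb N$.

*Proof:* Let $\mathbf e(t)=(e^{\mu_nt})_{n\le j}$ and $\beta(I)=\int_I\mathbf e(t)G(t)\,dt$. For $0\le t_1\le\dots\le t_j$,
$$
\det[\mathbf e(t_1),\dots,\mathbf e(t_j)]\ge c\prod_{i<l}(t_l-t_i).\tag{18}
$$
To see this, expand $e^{\mu t}$ in powers and apply the Cauchy–Binet formula. Each term is a positive multiple of a product of two generalized Vandermonde determinants with ordered nonnegative nodes, and these are nonnegative [16]. The term with exponents $0,\dots,j-1$ gives the right side.

Now consider a determinant whose columns are vectors $\beta(I)$ for disjoint intervals of length $\tau$ in $[0,N\tau]$, and possibly one vector $\mathbf e(t)$ with $t\in[0,N\tau]$ interior to none of them. Order the columns by time. By multilinearity and (18), keeping only the middle third of each interval,
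$$
\text{every such determinant is at least }e^{-C\tau}.\tag{19}
$$
Its entries are at most $e^{C\tau}$. Cramer's rule therefore solves $\sum_{i=1}^jU_i\,\beta([(i-1)\tau,i\tau))=x$ with $|U_i|\le e^{C\tau}|x|$. Apply $U_i$ on the $i$-th interval. ∎

Free event times shorten the preview, at first only for special targets. Part 2 below borrows from Gaussian quadrature [16] the idea of matching two moments with one node and one weight.

*Lemma 7:* Let $2\le j\le N$.

1. There is a local rule in $\mathbb R^j$ with preview $(j-1)\tau$.
2. If $\underline\lambda>\mu_N$, there is a local rule in $\mathbb R^j$ with preview $\lceil j/2\rceil\tau+C$.

*Proof:* 1) Let $\xi=\mathbf e(\tau)$. For $t\in[0,\tau]$, put $I_i(t)=[t+(i-1)\tau,t+i\tau)$ and
$$
d(t,x)=\det\big[x,\beta(I_1(t)),\dots,\beta(I_{j-1}(t))\big].
$$
By (19), $d(\tau,\xi)\ge e^{-C\tau}$. At $t=0$, one transposition puts the columns in time order, so $d(0,\xi)\le-e^{-C\tau}$. These signs persist for $|x-\xi|\le e^{-K\tau}$ if $K$ is large. Let $t^*$ be the first zero of the continuous function $d(\cdot,x)$.

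By (19) in dimension $j-1$, the first $j-1$ rows of the vectors $\beta(I_i(t^*))$ have determinant at least $e^{-C\tau}$. Hence $x=\sum_iU_i\beta(I_i(t^*))$ with $|U_i|\le e^{C\tau}|x|$. Apply $U_i$ on $I_i(t^*)$ and zero elsewhere. The function $\ell|_{[0,t+(j-1)\tau]}$ determines whether $t^*\le t$, and in that case it determines $t^*$ and the $U_i$.

2) Let $J=\lceil j/2\rceil$, and let $\Theta\ge1$ be chosen below. Put
$$
\begin{gathered}
\sigma=\tau+2\Theta,\qquad s_i=\Theta+(i-1)\sigma,\\
w_1=1,\qquad w_{i+1}=w_ie^{-(\mu_{2i}+\mu_{2i+1})\sigma/2}.
\end{gathered}
$$
For $n\le j$ and $i=\lceil n/2\rceil$, define $\xi_n=w_ie^{\mu_ns_i}$. The ratio of $w_{l+1}e^{\mu_ns_{l+1}}$ to $w_le^{\mu_ns_l}$ is at least $e^{c\tau}$ for $l<i$ and at most $e^{-c\tau}$ for $l\ge i$. Consequently,
$$
w_le^{\mu_ns_l}\le e^{-c\tau}\xi_n\qquad(l\ne i).\tag{20}
$$

Take unknowns $z_i,\eta_i\in[-\Theta,\Theta]$ for $1\le i\le J$, fixing $\eta_J=0$ if $j$ is odd. This leaves $j$ unknowns. Set $t_i=s_i+\eta_i$ and $t_{J+1}=J\sigma$. These times are nonnegative and at least $\tau$ apart. Let $U=w_ie^{z_i}/G(t_i)$ on $[t_i,t_{i+1})$, and $U=0$ elsewhere. Then
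$$
M_n(U)=\sum_{l=1}^Jw_le^{z_l+\mu_nt_l}\rho_{nl},\qquad
\rho_{nl}=\int_{t_l}^{t_{l+1}}e^{-\int_{t_l}^t(\ell-\mu_n)}dt .
$$
Since $0<\underline\lambda-\mu_N\le\ell-\mu_n\le D$, we have, for $\tau\ge1$,
$$
(1-e^{-D})/D\le\rho_{nl}\le1/(\underline\lambda-\mu_N).
$$
By (20), the equations $M_n(U)=x_n$ take the form
$$
z_i+\mu_n\eta_i=\ln\frac{x_n/\xi_n-E_n}{\rho_{ni}},\qquad i=\lceil n/2\rceil,\tag{21}
$$
where $E_n$ is continuous in the unknowns and $0\le E_n\le Ce^{C\Theta-c\tau}$.

If $|x_n/\xi_n-1|\le\frac14$ and $E_n\le\frac14$, the right side of (21) is continuous and bounded independently of $\Theta$, $\tau$, and $\ell$. The left side is a fixed invertible linear map of the unknowns. Choose $\Theta$ so that its inverse sends all possible right sides into $[-\Theta,\Theta]^j$. Then take $\tau$ large enough that $E_n\le\frac14$. Brouwer's fixed-point theorem solves (21).

The equations involve only $\ell|_{[0,J\sigma]}$, and we select a solution as a function of these data and $x$. The bounds in Definition 2 follow from $|\ln w_i|+|\ln\xi_n|\le C\tau$. ∎

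*Lemma 8:* Suppose that there are a steering rule on $\mathbb R^{j-1}$ and a local rule in $\mathbb R^j$, both with preview at most $P$. Then there is a steering rule on $\mathbb R^j$ with preview $P$.

*Proof:* Take a common $K$. A rule can be *started at time* $S$ by applying it to $\ell(S+\cdot)$, delaying its output by $S$, and dividing by $G(S)$. The target $x$ then produces the moments $e^{\mu_nS}x_n$.

Let $x\in\mathbb R^j$, and let $S=K'\tau$ with $K'\ge2K$. We use three inputs in succession.

First, match $x_1,\dots,x_{j-1}$ with the given steering rule. The moments still to be supplied are $(0,\dots,0,\zeta)$, where $|\zeta|\le e^{C\tau}|x|$. If $\zeta=0$, stop.

Second, let $\xi$ be the center of the local rule, and put $A=\zeta e^{-\mu_jS}/\xi_j$. Start the steering rule at time $K\tau$ so as to produce the moments $-Ae^{\mu_nS}\xi_n$ for $n<j$. The $j$-th moment of this input is $\zeta\vartheta$, where
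$$
|\vartheta|\le e^{C\tau-(\mu_j-\mu_{j-1})S}
$$
and $C$ does not depend on $K'$. The moments still to be supplied are now $Ae^{\mu_nS}x_n'$, with
$$
x'=(\xi_1,\dots,\xi_{j-1},(1-\vartheta)\xi_j).
$$
For a large constant $K'$, we have $|x'-\xi|\le e^{-K\tau}$.

Third, start the local rule at time $S$ with target $x'$, and multiply its output by $A$.

The sum of the three inputs has the moments $x$ and is bounded by $e^{C\tau}|x|$. Their supports are at least $\tau$ apart. The numbers $\zeta$ and $\vartheta$ depend only on the past when they are used, so the preview is $P$. ∎

*Theorem 2:* Under Assumptions 1 and 2, there are constants $\tau_1,C_1$ with the following property. If $\tau\ge\tau_1$ and
$$
k\tau+\frac{\ln\tau}{\alpha}+C_1\le H,\tag{22}
$$
then there is a stabilizing controller

1. with sampling period $\tau$, for $k=N$;
2. with dwell-time $\tau$, for $k=N-1$, provided $N\ge2$;
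3. with dwell-time $\tau$, for $k=\lceil N/2\rceil$, provided $\underline\lambda>\mu_N$.

These controllers use no measurement of a derivative of $\lambda$.

*Proof:* In each case there is a steering rule on $\mathbb R^N$ with preview $P\le k\tau+C$. In case 1, this is Lemma 6. In cases 2 and 3, start from Lemma 6 with $j=1$ and apply Lemmas 7 and 8 for $j=2,\dots,N$.

At each integer time $i\ge1$, select $\lambda_i\in\mathcal A$ with $|\lambda_i-\hat\lambda_0|\le\delta D$ on $[i-1,i]$. Along a trajectory the true reactivity qualifies. If no function qualifies, take $\lambda_i\equiv D$. Set $\tilde\lambda=\lambda_i$ on $[i+P,i+P+1)$. At time $t\ge1$ this forecast is known up to $t+P$. By Lemma 5, with $C\ge1$ and $c\le1$,
$$
\max\Big\{\delta,\ \sup_{t\ge P+1}|\tilde\lambda(t)-\lambda(t)|\Big\}\le\theta:=C\exp(-cLe^{-\alpha P}).\tag{23}
$$

Keep $U=0$ until the first multiple of $\tau$ after $P+1$. From then on, work in cycles of length $K\tau$. In the cycle starting at $t_*$, apply the steering rule with
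$$
\ell=\tilde\lambda(t_*+\cdot),\qquad x_n=-\langle\hat u[t_*],\varphi_n\rangle/b_n .
$$
This is a causal controller with dwell-time $\tau$. In case 1 its jumps lie in $\tau\mathbb N$.

Let $X$ and $Z$ be the norms of $(a_n)_{n\le N}$ and $(a_n)_{n>N}$ at the start of a cycle, and let $X^+,Z^+$ be their values at its end. Within the cycle, $|U|\le e^{C\tau}(X+\delta Z)$. Measure time from $t_*$, and put $G_\lambda(t)=e^{-\int_0^t\lambda}$. By (3),
$$
e^{\mu_nK\tau}G_\lambda(K\tau)\,a_n(K\tau)=a_n(0)+b_n\int_0^{K\tau}e^{\mu_nt}G_\lambda(1+\Delta)U\,dt .
$$
For $n\le N$, the right side vanishes if $a_n(0)$ is replaced by its measurement and $G_\lambda(1+\Delta)$ by $G$. By (23), $|G_\lambda(1+\Delta)-G|\le\theta e^{C\tau}$ on the cycle. For $n>N$, we use $\lambda-\mu_n\le D-\mu_n<0$ and $\sum_{n>N}b_n^2(\mu_n-D)^{-2}<\infty$. For large $\tau$ and some $E=e^{C\tau}$, this gives
$$
X^+\le\theta E(X+Z),\qquad Z^+\le\tfrac14Z+E(X+\theta Z).
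$$

If $\theta E^2\le1/20$, then $V=4EX+Z$ satisfies $V^+\le V/2$. Within a cycle, and during the initial wait, $\|u\|$ grows by at most a factor $e^{C\tau}$. So the controller is stabilizing.

Finally, (22) gives $Le^{-\alpha P}\ge ce^{\alpha C_1}\tau$. By (23), this implies $\theta E^2\le1/20$ when $C_1$ is large. ∎

*Corollary 1:* Let Assumptions 1 and 2 hold, and let $H=\frac2{\pi D}\ln\ln\frac1\delta$. As $\delta\to0$,
$$
\begin{gathered}
\tau_p(\delta)=\frac HN+O(\ln H),\\
\frac{H}{\max\{1,N-1\}}-O(\ln H)\le\tau_e(\delta)\le\frac{H}{\lceil N/2\rceil}+O(1).
\end{gathered}
$$
If $N\le3$ or $\underline\lambda>\mu_N$, then
$$
\tau_e(\delta)=\frac{H}{\lceil N/2\rceil}+O(\ln H).
$$
With exact sensing and actuation, there is a stabilizing controller for every sampling period.

*Proof:* The upper bounds follow from Theorem 1. For the lower bounds, take $\tau=(H-\alpha^{-1}\ln H-C_1)/k$ in Theorem 2. For $N\le3$, note that $\max\{1,N-1\}=\lceil N/2\rceil$.

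For the last assertion, apply case 1 of Theorem 2 to a multiple of the given period that exceeds $\tau_1$, with $\delta$ small enough. Exact data satisfy (4) for every $\delta$. ∎

*Remark 3:* The double logarithm comes from having to forecast $\lambda$. If $\lambda$ is known in advance, or is known to be constant, then the proof of Theorem 2 applies with $\theta=C\delta$. For small $\delta$, a sampling period $c\ln(1/\delta)$ is then achievable under the same errors (4).

*Remark 4:* The proof of Theorem 1 uses errors in both sensing and actuation. They can be replaced by a modeling error. Suppose that $u$ and $\lambda$ are measured exactly and $\Delta=0$, but that $\lambda$ is only a measurable function within $\delta D$ of some member of $\mathcal A$. The asymptotic formulas of Corollary 1 remain valid.

For Theorem 1, let the run report $u=v/h$ and $\lambda=\lambda_*-\dot h/h$. These satisfy (3) with $\Delta=0$. The argument for (12) gives $|h-g|+|\dot h-g'|\le C\kappa\delta$, so $|\lambda-\Lambda[g]|\le\delta D$ for small $\kappa$. Lemma 4 is unchanged. In Theorem 2, the forecast error and the bound on $|\lambda|$ each increase by $\delta D$, which affects only the constants when $\delta$ is small.

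## V. Examples

The simulation in [1] uses $\varepsilon=1$ and $q=D=3$. Here $\mu_1<\pi^2/4<3<\pi^2\le\mu_2$, so $N=1$. For the class of reactivities with this $D$, both $\tau_e$ and $\tau_p$ are asymptotic to $\frac2{3\pi}\ln\ln\frac1\delta$. Doubling the number of correct digits adds $2\ln2/(3\pi)\approx0.147$ to this leading term.

For $\varepsilon=1$ and any $q\ge0$, the value $D=30$ gives $N=2$, and $D=70$ gives $N=3$. As $\delta\to0$, the ratio $\tau_e/\tau_p$ tends to $2$ in the first case and to $3/2$ in the second.

## VI. Conclusion

For the analytic reactivities of [1] and $N\ge1$ potentially unstable modes (Assumption 2), exact data allow any dwell-time. When the reactivity is measured online and all signals have relative precision $\delta$, the best dwell-time has order $\ln\ln(1/\delta)$. We have found the leading constant for periodic sampling. We have also found it for arbitrary triggers when $N\le3$ or $\underline\lambda>\mu_N$.

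For $N\ge4$ and $\underline\lambda\le\mu_N$, we have not determined that constant. Our lower and upper bounds for it are $2/(\pi D(N-1))$ and $2/(\pi D\lceil N/2\rceil)$. The controllers of Section IV are meant to establish sharpness, and their guaranteed overshoot is exponential in the dwell-time.

## Appendix A: Proof of Lemma 5

After a translation, we may take $t_0=1$. Let $f=\lambda-\tilde\lambda$. By (2), the Taylor series of $f$ at the points $x\ge0$ extend it holomorphically, with
$$
|f(x+iy)|\le\frac{2D}{1-D|y|}\qquad(x\ge0,\ |y|<1/D).
$$
To remove the growth at the edges of this half-strip, define
$$
Y(z)=\int_0^z(z-\zeta)e^{-(z-\zeta)}f(\zeta)\,d\zeta,
$$
so that $f=Y''+2Y'+Y$. Integrate along the real axis to $x$ and then vertically. The horizontal part is at most $2D+2$ in modulus, and the vertical part is at most
$$
\int_0^{|y|}\frac{2D(|y|-\rho)}{1-D\rho}\,d\rho\le\frac2D .
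$$
With $C_2=2D+2+2/D$, we therefore have $|Y|\le C_2$ on the half-strip and $|Y|\le C_2\delta$ on $[0,1]$.

The two-constants theorem [17] states that a holomorphic function bounded by $C_2$ on a domain, and by $C_2\delta$ on part of its boundary, is bounded by $C_2\delta^{\omega}$. Here $\omega$ is the harmonic measure of that part. We apply it to the open half-strip slit along $(0,1]$.

The map $z\mapsto(\sinh^2\alpha z-\sinh^2\alpha)^{1/2}$ sends this domain conformally onto the right half-plane. It sends the two sides of the slit onto the segment between $\pm i\sinh\alpha$. Hence, for $x\ge1$,
$$
\omega(x)=\frac2\pi\arcsin\frac{\sinh\alpha}{\sinh\alpha x}\ge ce^{-\alpha x}.
$$
It follows that $|Y|\le C_2\gamma$ on $[x,x+1]$, where $\gamma=\exp(-cLe^{-\alpha x})\le1$.

On $\mathbb R_+$, the functions $Y$ and $Y'$ are convolutions of $f$ with integrable kernels, and $|f'|\le2D^2$. The identity $f=Y''+2Y'+Y$ then bounds $Y''$ and $Y'''$ by constants. Taylor's formula at $x$, with the steps $\gamma^{1/3}/2$ and $\gamma^{1/3}$, gives $|Y'(x)|+|Y''(x)|\le C\gamma^{1/3}$. Thus $|f(x)|\le C\gamma^{1/3}$, and taking $x=1+t$ proves the lemma. ∎
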